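\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\hgt}{\mathsf{ht}}
\newcommand{\tri}{\mathsf{tri}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\eps}{\varepsilon}
\newcommand{\smallpar}[1]{\medskip\noindent\textbf{#1.}\hspace{1ex}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}

\begin{document}

\title{What an Unsupervised Embedding Preserves:\\ Hierarchies Classify Gaussian Mixtures under Lipschitz Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variational autoencoders with a Gaussian mixture prior have been observed to reproduce the hierarchy of the data in their latent space, although their objective never refers to a hierarchy. We determine what such an embedding is forced to preserve. For two Gaussian mixtures with general weights and covariances, we find, up to polynomial factors, the least Lipschitz constant of a map that carries the first exactly onto the second. The answer depends only on the weights and on the two single-linkage dendrograms built from the overlaps of the components. It is achieved by a deterministic map from any dimension $d\ge2$ to any dimension up to $d$. Thus changing the hierarchy has an exponential price, while every other feature of the geometry can be changed at a polynomial price. We also prove that a well-fitted Lipschitz autoencoder has the same hierarchy in its prior as the data, even after an unknown non-linear distortion, and that Ward's method then recovers a planted hierarchy from the embedded sample.
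\end{abstract}

\section{Introduction}

A common way to build a hierarchical clustering is to embed the data with a neural network and run a linkage algorithm on the result. The network is trained without labels and is free to stretch and fold the space. It is not clear why the tree found in the latent space should say anything about the data.

Zhao, Hao, and Rashtchian~\cite{zhr} found that it often does. They embedded data with Variational Deep Embedding (VaDE)~\cite{vade}, an autoencoder whose prior is a Gaussian mixture, and saw that the latent distances reflect the true hierarchy at several scales. They proved that Ward's method~\cite{ward} recovers a hierarchy planted in a Gaussian mixture. That the embedded data carry the right hierarchy in the first place was left as a hypothesis.

We study the question behind this hypothesis. Suppose a map of moderate Lipschitz constant turns one Gaussian mixture into another. What must the two mixtures have in common? Comparing distances directly gives almost nothing, since an $L$-Lipschitz map can multiply them by $L$. The useful constraint comes from the probability mass between clusters.

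Our main result, Theorem~\ref{thm:main}, answers the question up to polynomial factors. We attach to each mixture the single-linkage dendrogram of the overlaps of its components. The optimal Lipschitz constant between two mixtures is then given by an explicit finite formula that compares the two weighted dendrograms. For equal weights, the logarithm of the optimal constant is the largest amount by which a merge height has to rise, under the best matching of components.

The two sides of the formula have different meanings. The lower bound says that the hierarchy is rigid: a Lipschitz constant $L$ raises merge heights, which scale like squared distances, by only about $\log L$. The upper bound says that nothing else is rigid. Two mixtures with the same weights and hierarchy are images of one another under maps with polynomial Lipschitz constants, whatever their covariances and the arrangement of their means. In particular, one Euclidean latent dimension can hold any hierarchy. This supports the view in~\cite{zhr} that clustering does not require the hyperbolic geometry used to represent tree distances~\cite{nk}.

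Finally, we apply the rigidity to VaDE itself. Theorem~\ref{thm:vade} shows that a model whose evidence lower bound is within $\eps$ of the ideal value reproduces the hierarchy up to height $\log(1/\eps)$. Corollary~\ref{cor:ward} turns this into a guarantee for embedding followed by Ward's method.

\subsection{Related Work}

Work on Lipschitz transport goes back to Caffarelli~\cite{caf}, and the bounds we know for mixtures have a single Gaussian on one side. Mikulincer and Shenfeld~\cite{ms} map the standard Gaussian onto any unit-covariance mixture whose means have diameter $\Delta$, with Lipschitz constant $e^{\Delta^2/8}$. They also give Lipschitz maps back to the Gaussian. Salmona, De Bortoli, Delon, and Desolneux~\cite{sal} prove that $e^{\Delta^2/8}$ is necessary for two equally weighted components. These are the closest earlier results. Passing through a single Gaussian erases the hierarchy of the source, so they give an exponential bound even between a mixture and itself.

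Without restrictions on the decoder, non-linear latent variable models are not identifiable~\cite{hp}. Kivva et al.~\cite{kivva} identify Gaussian mixture priors up to affine maps when the decoder is piecewise affine and weakly injective and the fit is exact. Wu~\cite{wu} treats non-injective piecewise affine decoders. Nelson et al.~\cite{nelson} bound the failure of identifiability through the bi-Lipschitz constant of the decoder. Theorem~\ref{thm:vade} identifies less, namely the hierarchy. In exchange it needs no algebraic structure, allows an inexact fit, and has an error logarithmic in the Lipschitz constants.

Carlsson and M\'emoli~\cite{cm} characterize single linkage by its behavior under contractions of finite metric spaces. Here it arises from maps between distributions. Our formula has the form of a Gromov--Wasserstein comparison of ultrametrics~\cite{ugw}, with a different cost.

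Our lower bound combines a bottleneck argument, as in~\cite{sal}, with chaining along overlaps, as in Madras and Randall~\cite{mr}. Most of the work is in the upper bound. It borrows Moser's flow~\cite{moser}, Rosenblatt's conditional quantiles~\cite{ros}, the smoothing of Gaussians modulo a lattice~\cite{reg}, Prim's ordering~\cite{prim}, and the passage between cube and ball through cylinders~\cite{grie}.

\section{Clustering Models and Objectives}

\smallpar{Bounded Mixtures}
Let $P=\sum_{i=1}^k w_ip_i$ be a mixture of Gaussian densities $p_i=\mathcal N(\mu_i,\Sigma_i)$ on $\R^d$. For $B\ge2$, we call $P$ \emph{$B$-bounded} if $d$, $1/w_i$, $|\mu_i|$, $\|\Sigma_i\|$, and $\|\Sigma_i^{-1}\|$ are all at most $B$. This implies $k\le B$. No separation is assumed. The latent mixture is $Q=\sum_{a=1}^{k'}v_aq_a$ on $\R^{d'}$.

Throughout, $C$ denotes an absolute constant that may change from line to line. We write $x\lesssim y$ for $x\le B^Cy$, and $x\asymp y$ if also $y\lesssim x$.

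\smallpar{The Hierarchy of a Mixture}
The \emph{overlap} of two components is $\omega_P(i,j)=\int\min(p_i,p_j)$. Define
\[
\kappa_P(i,j)=\max_{i=i_0,i_1,\dots,i_r=j}\ \min_{t<r}\ \omega_P(i_t,i_{t+1}),
\qquad
\hgt_P(i,j)=\log\frac1{\kappa_P(i,j)},
\]
with $\kappa_P(i,i)=1$. So $\hgt_P(i,j)$ is the height at which single linkage merges $i$ and $j$ under the dissimilarity $\log(1/\omega_P)$. For identity covariances, $\omega_P(i,j)=2\Phi(-|\mu_i-\mu_j|/2)$, where $\Phi$ is the standard normal distribution function. In that case
\begin{equation}\label{eq:spherical}
\hgt_P(i,j)=\Delta_{ij}^2/8+O(\log B),
\end{equation}
where $\Delta_{ij}$ is the Euclidean single-linkage distance between the two means.

\smallpar{Planted Hierarchies}
The Binary Tree Gaussian Mixture (BTGM) of~\cite{zhr} has height $h$, margin $m$, and expansion ratio $\alpha$. It has $k=2^h$ equally weighted components with identity covariance and means $\sum_{j=1}^h\pm m\alpha^{h-j}e_j$. A level-$\ell$ cluster consists of the $2^\ell$ components that share their first $h-\ell$ signs.

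\subsection{Embedding Objectives}

Let $\Lambda(P,Q)$ be the infimum of the Lipschitz constants of maps $f:\R^d\to\R^{d'}$ such that $f(X)\sim Q$ when $X\sim P$. As is usual for learned embeddings, $f$ need not be injective. We compare $\Lambda$ with
\begin{equation}\label{eq:gamma}
\Gamma(P,Q)=\min_\pi\ \sum_{i,j,a,b}\pi_{ia}\,\pi_{jb}\ \exp\big(\hgt_Q(a,b)-\hgt_P(i,j)\big).
\end{equation}
The minimum is over couplings, that is, nonnegative matrices $\pi$ with row sums $w_i$ and column sums $v_a$.

\section{Embedding with VaDE}\label{sec:vade}

We let the observed data be $g(X)$, where $X\sim P$ and $g$ is an unknown bijection of $\R^d$. A VaDE model consists of a prior $Q$, an encoder, and a decoder. The encoder and the decoder each have the form
\[
x\ \mapsto\ \mathsf m(x)+\mathsf s(x)\odot\xi,
\]
where $\xi$ is standard Gaussian and $\odot$ is the coordinatewise product. For $L\ge1$, we call the model \emph{$L$-regular} if $g$, $g^{-1}$, and the four networks $\mathsf m,\mathsf s$ are $L$-Lipschitz, and the entries of both scale networks lie in $(0,L]$.

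There are two joint laws of a data point and its code. The \emph{encoding law} draws a data point and encodes it. The \emph{decoding law} draws a code from $Q$ and decodes it. The expected evidence lower bound is at most the negative differential entropy of the data, and we call the difference the \emph{deficit}. Expanding the bound shows that the deficit is the KL divergence of the encoding law from the decoding law, plus a nonnegative term from VaDE's cluster variable.

For a code $Z$ of the point $g(X)$, put
\[
\pi_{ia}=\E\left[\frac{w_ip_i(X)}{P(X)}\cdot\frac{v_aq_a(Z)}{Q(Z)}\right]
\]
under the encoding law. This is the probability that a point comes from component $i$ and that the posterior of the prior assigns its code to $a$. We say that $i$ and $a$ are \emph{matched} if $\pi_{ia}\ge1/(2B^2)$.

\section{Theoretical Analysis}

We begin with the formula for the optimal Lipschitz constant. All proofs are in the appendices.

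\begin{Theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $B$-bounded Gaussian mixtures $P$ on $\R^d$ and $Q$ on $\R^{d'}$ with $d\ge\max\{d',2\}$,
\[
B^{-C}\,\Gamma(P,Q)\ \le\ \Lambda(P,Q)\ \le\ B^{C}\,\Gamma(P,Q).
\]
\end{Theorem}

The map in the upper bound is deterministic, and its image is exactly $Q$. The lower bound also holds for maps that receive up to $B$ extra coordinates of Gaussian noise. Such noise therefore saves at most a polynomial factor.

\begin{Corollary}\label{cor:class}
In the setting of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item[(i)] If all weights of both mixtures equal $1/k$, then, with $\sigma$ ranging over permutations,
\[
\log\Lambda(P,Q)=\min_\sigma\max_{i,j}\big(\hgt_Q(\sigma i,\sigma j)-\hgt_P(i,j)\big)+O(\log B).
\]
\item[(ii)] Let $d=d'$. If $P$ and $Q$ have the same weights and their heights differ by at most $\delta$, then each is a $B^Ce^\delta$-Lipschitz image of the other. Conversely, if all weights equal $1/k$ and each is an $L$-Lipschitz image of the other, then after relabeling their heights differ by at most $k^2(\log L+C\log B)$.
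\item[(iii)] Some $B^C$-Lipschitz map carries $P$ onto a mixture of unit-variance Gaussians on the real line with the same weights and heights.
\end{enumerate}
\end{Corollary}

\subsection{Intuition and Optimality}

A cluster of $Q$ that merges at height $t$ is surrounded by a zone of mass about $e^{-t}$. If an $L$-Lipschitz map sends two components of $P$ to opposite sides of this zone, it deposits in the zone about a $1/L$ share of the mass that links them. This gives the lower bound. Some polynomial factor must appear in the theorem, since rescaling $Q$ changes $\Lambda$ and leaves $\Gamma$ fixed. By~\eqref{eq:spherical}, this factor is of lower order once the separations are well above $\sqrt{\log B}$.

For the upper bound, we pass through the uniform distribution on an interval times a $(d-1)$-dimensional cube. We first \emph{flatten} $P$, so that its hierarchy is recorded along the interval. The cube coordinates come from folding space at a fine scale, which makes them almost independent of the component. We then \emph{sweep} out $Q$ with a moving image of the cube, using the interval as time.

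The main difficulty is that each tail of $Q$ must be supplied by a region where $P$ has low density. A component of $P$ that is surrounded by others may have no such region at the required depth. It must borrow one from a larger cluster, and this has to be arranged at every scale without overloading any bottleneck.

We next turn to trained models. Here the fit is inexact, and the prior may have the wrong number of components.

\begin{Theorem}\label{thm:vade}
Let $P$ and $Q$ be $B$-bounded. Suppose an $L$-regular VaDE model with prior $Q$ has deficit at most $\eps$, where $0<\eps\le1/(16B^4)$. Then every component of either mixture is matched to a component of the other. Whenever $i$ is matched to $a$ and $j$ to $b$,
\[
\Big|\min\big\{\hgt_P(i,j),\log\tfrac1\eps\big\}-\min\big\{\hgt_Q(a,b),\log\tfrac1\eps\big\}\Big|\ \le\ 2\log L+C\log B.
\]
\end{Theorem}

The theorem applies to every model with a small deficit, however it was found. For the BTGM it gives the following guarantee.

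\begin{Corollary}\label{cor:ward}
In Theorem~\ref{thm:vade}, let $P$ be a BTGM with $\alpha\ge6$, and let $Q$ have $k=2^h$ components with identity covariance. Suppose that
\[
\eps\le e^{-m^2\alpha^{2h}},\qquad n\ge Ck\log k,\qquad m^2\ge C\big(d'+\log(nLB)\big).
\]
Draw and encode $n$ points independently. With probability at least $1-2/k$, Ward's method on the codes recovers every level of the planted hierarchy.
\end{Corollary}

The guarantee in~\cite{zhr} is for an undistorted BTGM with $m^2\ge C(d+\log n)$. Here the data dimension enters only through $\log B$, and the distortion may be exponentially large in $m^2$. The price is the assumption on the fit, which is strong but can be met. For example, let $g$ be the identity and let $Q$ be the BTGM in $\R^h$. Encode and decode the first $h$ coordinates by adding noise $\sigma\xi$, and decode the others as pure noise. The KL divergence is then $\E\log(Q(Z)/Q(Z+\sigma\xi))$ with $Z\sim Q$, which tends to zero with $\sigma$. So does the cluster term, if the cluster variable follows the posterior under $P$.

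\section{Examples}

All components in this section have identity covariance, and $\Delta$ is large.

\smallpar{The Shape of the Tree Matters}
Place four equally weighted means on a line in the plane, with consecutive gaps $(\Delta,2\Delta,\Delta)$ for $P$ and $(\Delta,\Delta,2\Delta)$ for $Q$. The two mixtures have the same diameter and the same gap lengths. The pairs that merge at the lower height form a perfect matching in $P$ and a triangle in $Q$, and neither graph contains the other. By Corollary~\ref{cor:class}, the optimal constant in both directions is $e^{3\Delta^2/8}$, up to powers of $\Delta$.

\smallpar{The Weights Matter}
Take two means at distance $\Delta$, with weights $(\frac12,\frac12)$ in $P$ and $(\frac12+t,\frac12-t)$ in $Q$, where $0\le t\le\frac14$. Every coupling splits mass at least $t/2$ off some component, and splitting off $t$ suffices. Hence $\Lambda(P,Q)\asymp1+te^{\Delta^2/8}$.

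\smallpar{Ward's Tree Is Not an Invariant}
In $\R^3$, let $P$ have equally weighted collinear means at $\Delta\cdot(0,1,2.1,3.3)$. Let the means of $Q$ form the tetrahedron whose edge lengths are the single-linkage distances of $P$. The heights agree, so each mixture is a $\Delta^C$-Lipschitz image of the other. Run on the means, Ward's method first merges $\{1,2\}$ in both cases. Merging $\{3,4\}$ then costs $0.72\Delta^2$, while adding $3$ to $\{1,2\}$ costs about $1.71\Delta^2$ in $P$ and $0.64\Delta^2$ in $Q$. The two Ward trees differ. Corollary~\ref{cor:ward} avoids this effect through its gap between levels.

\section{Conclusion}

We showed that the weighted hierarchy of overlaps determines, up to polynomial factors, how hard it is to map one Gaussian mixture onto another. A well-fitted VaDE model must preserve this hierarchy. The results suggest reading the tree from a learned prior by single linkage on overlaps.

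Our maps fold space, so the two maps in Corollary~\ref{cor:class}(ii) are not inverse to each other. Classifying mixtures under invertible maps remains open. We also do not address whether training reaches a small deficit, and Theorem~\ref{thm:vade} does not resolve merges above height $\log(1/\eps)$.

\appendix

\section{Proof of the Theorems}

A \emph{large} parameter is one of the order of a sufficiently high fixed power of $B$, chosen after the parameters introduced before it. A \emph{small} parameter is the reciprocal of a large one. All overlaps are at least $e^{-B^C}$, as one sees by integrating over the unit ball. For large $R$, every component and its gradient are at most $e^{-|x|^{3/2}}$ on $|x|\ge R$.

We write $|\nabla f|$ for the local Lipschitz constant of $f$. The \emph{Lipschitz norm} of a function is its supremum norm plus its Lipschitz constant. The standard Gaussian law is $\gamma$. We equip $\Y=[-1,1]^{d-1}$ with its uniform probability measure, and put
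\[
W(t)=\sqrt{\log\frac e{1-t}},\qquad 0\le t<1.
\]

The theorems rest on three lemmas. The second and third are proved in Appendices~\ref{app:flat} and~\ref{app:sweep}.

\begin{Lemma}[Bottlenecks]\label{lem:lower}
Let $P,Q$ be $B$-bounded. Let $X\sim P$, and let $\xi$ be an independent standard Gaussian vector of dimension at most $B$. Let $Z=f(X,\xi)$, where $|\nabla f|\le L(1+|\xi|)$ and $L\ge1$. Suppose the law $\hat Q$ of $Z$ satisfies $\int(\sqrt{d\hat Q}-\sqrt{dQ})^2\le\eps$. Then, with $\pi$ defined as in Section~\ref{sec:vade}, for all $i,j,a,b$,
\[
\pi_{ia}\,\pi_{jb}\,\kappa_P(i,j)\lesssim L\big(\kappa_Q(a,b)+\eps\big).
\]
\end{Lemma}

\begin{Lemma}[Flattening]\label{lem:flat}
Let $P$ be $B$-bounded on $\R^d$, $d\ge2$, with its components in any order. Put $T_c=w_1+\dots+w_c$ and $\beta_c=\max_{i\le c<j}\omega_P(i,j)$. There is a map $(U,Y):\R^d\to[0,1)\times\Y$ that carries $P$ to the uniform law and satisfies
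\[
|\nabla (W\circ U)|\lesssim1,\qquad W(U)\,|\nabla Y|\lesssim1,\qquad |\nabla U|\lesssim\beta_c+|U-T_c|\quad(1\le c<k).
\]
\end{Lemma}

\begin{Lemma}[Sweeping]\label{lem:sweep}
Let $Q$ be $B$-bounded on $\R^d$, $d\ge2$. Its components can be ordered so that the following holds, with $t_c=v_1+\dots+v_c$ and $\eps_c=\max_{a\le c<b}\omega_Q(a,b)$. There is a locally Lipschitz map $G:[0,1)\times\Y\to\R^d$ that carries the uniform law to $Q$ and satisfies
\[
|\nabla_yG|\lesssim W(t),\qquad |\partial_tG|\lesssim W'(t)+\sum_{1\le c<k'}\frac1{\eps_c+|t-t_c|}.
\]
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:lower}]
Put $\kappa=\kappa_Q(a,b)$ and $\delta=L(\kappa+\eps)$. We may assume $\kappa<1$. The set $S=\{a':\kappa_Q(a,a')>\kappa\}$ contains $a$ and not $b$, and all overlaps between $S$ and its complement are at most $\kappa$. The posterior $\psi_0=\sum_{a'\in S}v_{a'}q_{a'}/Q$ therefore satisfies
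\[
\int\psi_0(1-\psi_0)\,dQ\le B^2\kappa,\qquad |\nabla\psi_0(z)|\lesssim(1+|z|)\,\psi_0(1-\psi_0).
\]
Take $R$ large, so that $Q(|z|>R)$ and $\E[(1+|\xi|)1_{|\xi|>R}]$ are at most $\kappa$. Let $\psi$ be $\psi_0$ composed with the projection onto the ball of radius $R$. Then $|\nabla\psi|\lesssim\psi(1-\psi)$.

For any $0\le\varphi\le1$, the hypothesis gives $\int\varphi\,d\hat Q\le2\int\varphi\,dQ+2\eps$. Hence $F=\psi\circ f$ satisfies
\[
\E|F-\psi_0(Z)|\lesssim\kappa+\eps,\qquad \E F(1-F)\lesssim\kappa+\eps,\qquad \E|\nabla F|\lesssim\delta.
\]
Write $\E_i$ for expectation under $p_i\otimes\gamma$, and let $F_i=\E_iF$. We use the Gaussian inequality $\E_\gamma|\varphi-\E_\gamma\varphi|\le\sqrt{\pi/2}\,\E_\gamma|\nabla\varphi|$~\cite{pisier}. After an affine change of variables, it gives $\E_i|F-F_i|\lesssim\delta$. Consequently $F_i(1-F_i)\lesssim\delta$, and
\[
\omega_P(i,j)\,|F_i-F_j|\le\E_i|F-F_i|+\E_j|F-F_j|\lesssim\delta .
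\]
Summing along a simple path that attains $\kappa_P(i,j)$ gives $\kappa_P(i,j)|F_i-F_j|\lesssim\delta$. It follows that $\kappa_P(i,j)F_i(1-F_j)\lesssim\delta$. This proves the lemma, because $\pi_{ia}-F_i$ and $\pi_{jb}-(1-F_j)$ are at most $\E|F-\psi_0(Z)|$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Suppose an $L$-Lipschitz map carries $P$ to $Q$. Comparing variances gives $L\gtrsim1$. The matrix $\pi$ in Lemma~\ref{lem:lower} is a coupling. Applying that lemma with $\eps=0$ and $\max\{L,1\}$ bounds each term of~\eqref{eq:gamma}, so $\Gamma\lesssim L$.

For the upper bound we may assume $d'=d$. Otherwise we append independent standard Gaussian coordinates to $Q$, which leaves its overlaps unchanged, and drop them at the end. Order the components of $Q$ as in Lemma~\ref{lem:sweep}, and let $\pi$ attain $\Gamma$. Note that $\Gamma\ge\sum\pi_{ia}^2\ge B^{-2}$. For each $i$ choose $a(i)$ with $\pi_{i\,a(i)}\ge B^{-2}$, and order the components of $P$ so that $a(i)$ is nondecreasing. Take $(U,Y)$ from Lemma~\ref{lem:flat} for this order.

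Fix $c<k'$, and let $c'$ be the number of indices $i$ with $a(i)\le c$. For $a\le c<b$ we have $\kappa_Q(a,b)\le\eps_c$, and hence
\[
\pi_{ia}\,\pi_{jb}\,\kappa_P(i,j)\le\Gamma\eps_c .
\]
Taking $j=i$ shows that row $i$ has mass $\lesssim\Gamma\eps_c$ on the side of $c$ opposite to $a(i)$. Thus $|T_{c'}-t_c|\lesssim\Gamma\eps_c$. If $0<c'<k$, taking $i\le c'<j$, $a=a(i)$, and $b=a(j)$ gives $\beta_{c'}\lesssim\Gamma\eps_c$. Lemma~\ref{lem:flat} then yields
\begin{equation}\label{eq:match}
|\nabla U|\lesssim\Gamma\,\big(\eps_c+|U-t_c|\big).
\end{equation}
If $c'$ is $0$ or $k$, then $|T_{c'}-t_c|\ge1/B$, so $\Gamma\eps_c\gtrsim1$. Then~\eqref{eq:match} still holds, since $W'$ is bounded below and hence $|\nabla U|\lesssim1$.

The map $f=G(U,Y)$ carries $P$ to $Q$. The chain rule, the two lemmas, and~\eqref{eq:match} give $|\nabla f|\lesssim\Gamma$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:class}]
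(i) Each permutation defines a coupling, which gives the upper bound. Conversely, $k\pi$ is doubly stochastic, so it is a convex combination of at most $k^2$ permutation matrices. Some $\sigma$ therefore has $\pi_{i\,\sigma i}\ge k^{-3}$ for all $i$, which gives the lower bound.

(ii) The diagonal coupling gives $\Gamma\le e^\delta$. For the converse put $\delta'=\log L+C\log B\ge0$. By (i), after relabeling, $\hgt_Q\le\hgt_P+\delta'$ on every pair. Applying (i) in the other direction shows that the sum of $\hgt_P-\hgt_Q$ over unordered pairs is at most $\binom k2\delta'$. Each term is at least $-\delta'$, so each is at most $k^2\delta'$.

(iii) Order the components so that every single-linkage cluster is an interval. Place means on the line with consecutive gaps $\Delta_c$, where $2\Phi(-\Delta_c/2)=\kappa_P(c,c+1)$. With the weights of $P$, this mixture is $B^C$-bounded and has the same heights. Hence $\Gamma\le1$.
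\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:vade}]
Define $\pi'$ like $\pi$, but under the decoding law. By Pinsker's inequality, $|\pi_{ia}-\pi'_{ia}|\le\sqrt\eps\le1/(4B^2)$. The rows of $\pi$ sum to $w_i$ and the columns of $\pi'$ sum to $v_a$. So every component is matched, and matched pairs have $\pi'_{ia}\ge1/(4B^2)$.

The squared Hellinger distance in Lemma~\ref{lem:lower} is symmetric, is at most the KL divergence, and does not increase under taking marginals. The lemma thus applies, with constant $2L^2$, to $g$ followed by the encoder. With $P$ and $Q$ exchanged, it also applies to the decoder followed by $g^{-1}$. For matched pairs we obtain
\[
\kappa_P(i,j)+\eps\lesssim L^2\big(\kappa_Q(a,b)+\eps\big),\qquad
\kappa_Q(a,b)+\eps\lesssim L^2\big(\kappa_P(i,j)+\eps\big).
\]
Taking logarithms completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:ward}]
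The single-linkage distances of $P$ are $u_\ell=2m\alpha^{\ell-1}$ for $1\le\ell\le h$. By Theorem~\ref{thm:vade}, two components of $P$ cannot be matched to the same component of $Q$. The matching is therefore a bijection, which we take to be the identity. By~\eqref{eq:spherical} and the hypotheses, the single-linkage distances of $Q$ are within one percent of those of $P$.

For $b\ne i$, Lemma~\ref{lem:lower} with $j=a=i$ gives $\pi_{ib}\le e^{-m^2/3}$. A code together with a label drawn from its posterior is within total variation $\sqrt\eps$ of a labeled sample from $Q$. By Gaussian concentration and a union bound, with probability at least $1-1/n$ every code lies within $m/100$ of the mean matched to its true component. By Chernoff bounds, with probability at least $1-1/k$ the component sample sizes are within a factor of $2$ of each other. Assume both events.

Let $D_\ell$ be the largest diameter of the codes and latent means of a level-$\ell$ cluster. Then $D_0\le m/50$ and $D_\ell\le2D_{\ell-1}+1.01u_\ell$. Since $\alpha\ge6$, induction gives $D_\ell\le0.27u_{\ell+1}$ for $\ell<h$. The convex hulls of distinct level-$\ell$ clusters are thus at distance at least $0.99u_{\ell+1}-2D_\ell>\sqrt2D_\ell$.

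We finish with a comparison of merge costs, as in~\cite{grs}. Ward's cost for merging $A$ and $A'$ is $\frac{|A||A'|}{|A|+|A'|}$ times the squared distance between their centroids. Consider the first merge between different level-$\ell$ clusters, with $|A|\le|A'|$. It costs more than $|A|D_\ell^2$. Suppose some level-$\ell$ cluster is still incomplete. If the cluster of $A$ is incomplete, then $A$ has a partner in it at cost at most $|A|D_\ell^2$. Otherwise the incomplete cluster has at most $2|A|$ points, and any merge inside it costs at most $|A|D_\ell^2$. Both cases contradict the greedy choice.
\end{proof}

\section{Proof of the Flattening Lemma}\label{app:flat}

\smallpar{Step 1: Coordinates}
Take $R$ large, with $2e^{-R}$ below all overlaps. The parameters $M_0,K,M$ of this step will be at most $R^C$, with $C$ independent of the choice of $R$. Write $x=(x_1,x')$ and set
\[
r=|x_1+R|+(\|x'\|_\infty-R)_+,\qquad u=\frac{x'}{R+r}.
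\]
This maps $\R^d$ two-to-one onto $[0,\infty)\times\Y$. Let $x^\pm(r,u)$ be the inverse branches, according to the sign of $x_1+R$. The image of $P$ has density $\tilde p=(2R+2r)^{d-1}(P(x^+)+P(x^-))$.

The derivative $\partial_rx^\pm$ is $(\pm1,u)$ or $(\pm(1-\|u\|_\infty),u)$. Its length is between $1/2$ and $\sqrt d$, and $x^\pm=r\,\partial_rx^\pm+O(R\sqrt d)$. So for some $M_0\ge4R$ and all $r\ge M_0$,
\[
-\log\tilde p\asymp r^2,\qquad-\partial_r\log\tilde p\asymp r,\qquad|\nabla_u\log\tilde p|\lesssim r^2.
\]
Integration gives the same three estimates for $\bar p(r,u)=\int_r^\infty\tilde p(t,u)\,dt$. Put $\sigma=K\sqrt{-\log\bar p}$, with $K$ chosen so that $\sigma\ge r$. Then $\sigma\asymp r$, $\partial_r\sigma\asymp1$, and $|\nabla_u\sigma|\lesssim r$.

Let $\chi(r)$ rise smoothly from $0$ to $1$ on $[M_0,M_0+1]$, and replace $r$ by $s=(1-\chi)r+\chi\sigma$. We have $\partial_rs\asymp1$. Since $\partial_r\sigma=K^2\tilde p/(2\sigma\bar p)$, the function $\partial_rs$ has gradient $\lesssim1$ wherever $r\lesssim1$. Let $M=\lceil\max_u\sigma(M_0+1,u)\rceil$ and $\Omega=[0,M]\times\Y$.

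From now on we work in the coordinates $(s,u)$. We write $P_i$ for the image of $w_ip_i$, restricted to $\Omega$, and \emph{mass} refers to $\sum_iP_i$. The construction gives three properties.
\begin{enumerate}
\item[(a)] As functions of $x$, $|\nabla s|\lesssim1$ and $|\nabla u|\lesssim1/(1+s)$.
\item[(b)] The log-density of each $P_i$ has gradient $\lesssim1$ on $\Omega$. Also $\int\min(P_i,P_j)\le2\omega_P(i,j)$, because the change of coordinates is injective on $\{x_1>-R\}$.
\item[(c)] On $\{s\ge M\}$, the vector $u$ is uniform and independent of $s$. For $t\ge M$, $\Pr(s\ge t)=e^{-(t/K)^2}$.
\end{enumerate}
We treat the end of the order as one more cut, by setting $T_k=1$ and $\beta_k=\Pr(s\ge M)\le e^{-R}$.

Let $\tri$ be the $4$-periodic triangle wave that equals the identity on $[-1,1]$. For an integer $N\equiv1\pmod4$, put $\psi(t)=\tri(Nt)$. This map preserves the uniform law on $[-1,1]$ and fixes $\pm1$. We apply it to vectors coordinatewise, and claim a fourth property.
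\begin{enumerate}
\item[(d)] For large $N$, the density of $\psi(u)$ under $P_i$ is within $e^{-R}$ of the constant $w_i$ in Lipschitz norm.
\end{enumerate}
To see this, compare $P_i$ with the density $w_i(2R+2s)^{d-1}p_i(s-R,(R+s)u)$ on $[0,M]\times\R^{d-1}$, whose total mass is within $e^{-2R}$ of $w_i$. Under the latter, $u$ given $s$ is Gaussian with covariance at least $\varsigma^2I$, where $\varsigma\gtrsim1$. The Fourier coefficient of $Nu\bmod4$ at $j\in\mathbb Z^{d-1}$ is at most $e^{-N^2\varsigma^2|j|^2}$ in absolute value. So the conditional density of $\psi(u)$ is within $e^{-2R}$ of $1$ in Lipschitz norm.

The difference between the two densities involves only values of $p_i$ at points of norm at least $R\max\{1,|u|\}$. On each piece of linearity of $\psi$, this difference and its gradient are therefore at most $e^{-2R-|u|}$. Here we use that $\Y$ is a union of such pieces. Summing over the pieces gives an error of at most $d^{O(d)}e^{-2R}$, which proves (d).

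\smallpar{Step 2: An Ordered Partition}
Write $P_{\le c}=\sum_{i\le c}P_i$ and $P_{>c}=\sum_{i>c}P_i$. Divide $\Omega$ into grid cubes of small side $\delta$. We will distribute the cubes among $\lesssim1$ \emph{slots}, numbered $1,2,\dots$. Let $\iota$ be the slot number of a point and $m_l$ the mass of slot $l$.

Put $n_1=\lceil2k(1+\log_2(1/\beta_k))\rceil\lesssim1$ and $\lambda_0=1/(100Bk^2n_1)$. Call the cut $c$ \emph{narrow} if $\beta_c\le\lambda_0$. The cut $k$ is narrow, and $\beta_k$ is the smallest of the $\beta_c$. We will arrange that $m_{l+1}\asymp m_l$ for all $l$, and that each narrow cut $c$ has a slot $l_c$ with
\begin{equation}\label{eq:slots}
m_{l_c}+P_{>c}(\iota\le l_c)+P_{\le c}(\iota>l_c)\lesssim\beta_c .
\end{equation}
Moreover, $l_k$ will be the last slot and will contain the \emph{last layer}, meaning the cubes that touch $\{s=M\}$.

By (b) and (c), we can choose $\delta$ so that each density varies by a factor of at most $2^{1/(6n_1)}$ on sets of $\ell_\infty$-diameter $2\delta$, and so that the last layer has mass at most $\beta_k$. Assign each cube to an index $i$ that maximizes its $P_i$-measure, and let $V_i$ be the resulting classes. By (b), $P_i(V_j)\le4\omega_P(i,j)$ for $i\ne j$.

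For each narrow cut $c$ and each $\lambda\in\{\beta_c,2\beta_c,4\beta_c,\dots\}$ with $\lambda\le\lambda_0$, make a \emph{left request} and, if $c<k$, a \emph{right request}. There are at most $n_1$ requests. The \emph{pool} of a left request is $V=V_{c'+1}\cup\dots\cup V_c$, where $c'<c$ is the last cut with $\beta_{c'}\le\lambda$, or $0$ if there is none. The pool of a right request is $V_{c+1}\cup\dots\cup V_{c'}$, where $c'>c$ is the first such cut. All overlaps between the indices of a pool and the other indices are at most $\lambda$. So a pool has mass at least $1/B-\beta_k-4k^2\lambda\ge1/(2B)$.

Put $\lambda'=8k\lambda$. We claim that the cubes in the pool of mass at most $2\lambda'$ have total mass at least $5n_1\lambda'$. This is clear if the pool has no heavier cube. Otherwise follow a simple path of adjacent cubes from a heavier cube to the last layer, stopping early if the path is about to leave the pool. The final cube has mass at most $\lambda'$. Indeed, either it is in the last layer, or it lies in some $V_i$ next to a class $V_j$ outside the pool, and then its mass is at most $2kP_i(V_j)\le\lambda'$. By the choice of $\delta$, the path contains at least $5n_1$ cubes with mass in $(\lambda',2\lambda']$. This proves the claim.

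Set the last layer aside and serve the requests in increasing order of $\lambda$. By the claim, each can be given unused cubes from its pool with total mass in $[\lambda',3\lambda']$. Together with the last layer, this uses mass at most $1/(4B)$.

The narrow cuts divide the classes into blocks, each of mass at least $1/(2B)$ by the estimate for pools. The unused part of each block forms one slot, of mass at least $1/(4B)$. At each narrow cut $c$, insert its left requests as slots in decreasing order of $\lambda$, followed by its right requests in increasing order. Let $l_c$ be the last of its left requests, and add the last layer to slot $l_k$.

Consecutive masses are comparable, since $\lambda_0\gtrsim1$. A request at scale $\lambda$ moves cubes only across narrow cuts with $\beta_c>\lambda$, and the last layer has mass at most every $\beta_c$. Together with $P_i(V_j)\le4\omega_P(i,j)$, this gives~\eqref{eq:slots}.

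\smallpar{Step 3: The Map}
Let $\eta=\delta/(8d)$. Extend $\iota$ outside $\Omega$ by nearest-point projection, and let $\phi_0$ be its moving average over $\ell_\infty$-balls of radius $\eta$. Then $|\nabla\phi_0|\lesssim1$. Now choose $N$ large. On $\Omega$ put
\[
y=\psi(u),\qquad \zeta=\tfrac12\big(1+\psi(2s/M-1)\big),\qquad \phi=\phi_0+\zeta .
\]
We have $\phi\le l_k+1$ on $\Omega$, with equality at $s=M$.

For $s\ge M$, put $\phi=l_k+1+s-M$ and $y=\psi_a(u)$, where $a=(M+1-s)_+$. Here $\psi_a(t)=a\psi(t/a)$ for $|t|<a$, and $\psi_a(t)=t$ otherwise. Each $\psi_a$ preserves the uniform law, and $\psi_a(t)$ is $O(N)$-Lipschitz in $(a,t)$. Thus $\phi$ and $y$ are continuous, and by (a) their gradients in $x$ satisfy $|\nabla\phi|\lesssim1$ and $|\nabla y|\lesssim1/(1+s)$.

Let $\varrho(y)$ be the density of $y$, and let $F(z,y)$ be the density of $y$ on the event $\{\phi\le z\}$. Define
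\[
U=F(\phi,y)/\varrho(y).
\]
Step 4 shows that $F$ is continuous, so $U$ is uniform and independent of $y$. By (c) and (d), $\varrho$ is within $(k+1)e^{-R}$ of $1$ in Lipschitz norm. Let $Y_j$ be the conditional distribution function of $y_j$ given $y_1,\dots,y_{j-1}$, evaluated at $y_j$ and rescaled to $[-1,1]$. Each $Y_j$ is an $O(1)$-Lipschitz function of $y$, and $(U,Y)$ is exactly uniform.

\smallpar{Step 4: Gradient Bounds}
The folds divide $\Omega$ into $N^d$ closed \emph{cells}. On each cell $E$, the pair $(\zeta,y)$ is an affine coordinate system with range $[0,1]\times\Y$. For large $N$, cells have diameter at most $\eta$ and $\phi_0$ is $\frac12$-Lipschitz in these coordinates. The density of $P_i$ in these coordinates is $P_i(E)$ times a $1$-Lipschitz function with values in $[\frac12,2]$.

On a cell, the event $\phi\le z$ is thus described by a threshold for $\zeta$ that is $O(1)$-Lipschitz in $(z,y)$. Hence the density of $y$ under $P_i$ on $E\cap\{\phi\le z\}$ has Lipschitz norm $O(P_i(E))$ as a function of $(z,y)$. It vanishes near $z$ unless $E$ meets $\{\phi\le z\}$. The same statements hold with $\phi\ge z$.

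Fix a narrow cut $c$ and $1\le z\le l_k+1$. Let $F_c(y)$ be the density of $y$ under $P_{\le c}$. Let $D(z)$ be $\beta_c$ plus the sum of $m_l$ over all $l$ within distance $1$ of the interval between $z$ and $l_c$. The difference $F-F_c$ is the density of $y$ under the signed measure
\[
1_{\phi\le z}\,P_{>c}-1_{\phi>z}\,P_{\le c}.
\]
A cell that meets $\{\phi\le z\}$ lies within $\ell_\infty$-distance $2\eta$ of $\{\iota\le z\}$. A cell that meets $\{\phi\ge z\}$ lies within $2\eta$ of $\{\iota\ge z-1\}$. Enlarging a grid cube by $2\eta$ multiplies each $P_i$-measure by at most $4$. Summing over cells and using~\eqref{eq:slots}, we get
\begin{equation}\label{eq:upper}
|F-F_c|+|\nabla_{z,y}(F-F_c)|\ \lesssim\ P_{>c}(\iota\le z)+P_{\le c}(\iota\ge z-1)\ \lesssim\ D(z).
\end{equation}

For a bound in the other direction, consider the cells that lie in a cube of slot $l$ at distance at least $\eta$ from its boundary. They have total mass at least $m_l/4$, and $\phi\in[l,l+1]$ on them. So $F(l+1,y)-F(l,y)\ge m_l/8$. Sum this over the intervals $[l,l+1]$ between $z$ and $l_c$. Only a bounded number of slots in $D(z)$ are omitted, and each is comparable to an included slot or to $m_{l_c}$. Therefore
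\begin{equation}\label{eq:lower}
D(z)\ \lesssim\ \beta_c+|F(z,y)-F(l_c,y)|\ \lesssim\ \beta_c+|F(z,y)-F_c(y)|,
\end{equation}
where the last step uses~\eqref{eq:upper} at $l_c$ and $D(l_c)\lesssim\beta_c$.

The function $F_c/\varrho-T_c$ has Lipschitz norm $\lesssim\beta_c$. This follows from (d) when $c<k$, and from $\varrho=F_k+\beta_k$ when $c=k$. Since $U-T_c=(F-F_c)/\varrho+(F_c/\varrho-T_c)$, inequalities~\eqref{eq:upper} and~\eqref{eq:lower} give, on $\Omega$,
\[
|\nabla U|\lesssim D(\phi)\lesssim\beta_c+|U-T_c| .
\]

On $\Omega$ we also have $1-U\ge\beta_k/2$. So $W(U)\lesssim1$ there, and the case $c=k$ gives $|\nabla U|\lesssim1-U$. This proves the first two bounds of the lemma on $\Omega$. For $s\ge M$, property (c) gives
\[
W(U)^2=1+(s/K)^2+\log\varrho(y),
\]
and the first two bounds follow again. They imply $|\nabla U|\lesssim1$ everywhere. This settles the remaining cases of the third bound, because $\beta_c+|U-T_c|\gtrsim1$ if $c$ is not narrow, or if $c<k$ and $s\ge M$. \qed

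\section{Proof of the Sweeping Lemma}\label{app:sweep}

We first sweep out a single Gaussian. The slices do not shrink to a point, so their density stays positive at the start.

\begin{Lemma}[Slicing a Gaussian]\label{lem:slice}
Let $d\ge2$. Let $g$ be the probability density on $[0,\infty)$ that equals the density of $|\xi|$, $\xi\sim\gamma$, on $(1,\infty)$ and is proportional to $(1+(d-1)s)e^{(d-1)s}$ on $[0,1]$. There is a locally Lipschitz map $\Psi:[0,\infty)\times\Y\to\R^d$ that carries the product of $g$ and the uniform law to $\gamma$. It satisfies $|\partial_s\Psi|\le d^C$ and $|\nabla_y\Psi|\le d^C(1+s)$, and $|\Psi(s,y)|=s$ for $s\ge1$.
\end{Lemma}

\begin{proof}
We construct positively homogeneous maps $H_j:\R^j\to\R^j$ with $|H_j(x)|=\|x\|_\infty$ that carry the uniform law on $[-1,1]^j$ to the uniform law on the unit ball. Let $H_1$ be the identity. For $x=(x',x_j)$ uniform in the cube, the ratio $r=\|x'\|_\infty/|x_j|$ has distribution function $r^{j-1}/j$ for $r\le1$ and $1-\frac{j-1}{jr}$ for $r\ge1$. In the ball, the angle to the last axis has density $c_j\sin^{j-2}\vartheta$ on $[0,\pi/2]$, where $\frac{j-1}j\le c_j\le j$. Let $\vartheta(r)$ be the increasing map between these two laws, and put
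\[
H_j(x)=\big(\lambda H_{j-1}(x'),\ \operatorname{sign}(x_j)\|x\|_\infty\cos\vartheta\big),\qquad
\lambda=\frac{\|x\|_\infty\sin\vartheta}{\|x'\|_\infty}.
\]
The image is uniform, because $\|x\|_\infty$, $r$, $\operatorname{sign}(x_j)$, and the direction of $H_{j-1}(x')$ are independent.

The distribution function of the angle lies between $\sin^{j-1}\vartheta/j$ and $2j\sin^{j-1}\vartheta$. So for $r\le1$ we have $1\le(r/\sin\vartheta)^{j-1}\le2j^2$. The left inequality gives $\lambda\le1$, which is also clear for $r\ge1$. The right inequality shows that $\vartheta$ is $O(j^2)$-Lipschitz in $r$ on $r\le1$, and in $1/r$ on $r\ge1$. Hence $\|x\|_\infty\sin\vartheta$ and the last coordinate of $H_j$ are $O(j^2)$-Lipschitz, and $\|x'\|_\infty|\nabla\lambda|=O(j^2)$. Since $\lambda\le1$, we obtain $\operatorname{Lip}H_j\le\operatorname{Lip}H_{j-1}+O(j^2)$. Thus $H_d$ is $O(d^3)$-Lipschitz.

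Next let $a(s)=e^{s-1}$ for $s\le1$ and $a(s)=s$ for $s\ge1$. The boxes $[-a,a]^{d-1}\times[0,s]$ exhaust the upper half-space. As $s$ grows, a fraction $b=1/(1+(d-1)\min\{s,1\})$ of the new volume is added at the top, and the rest at the sides. With $\tau=\|y\|_\infty^{d-1}$, define
\[
\Psi_0(s,y)=
\begin{cases}
\big(a\,b^{-1/(d-1)}y,\ s\big),&\tau\le b,\\[2pt]
\big(a\,y/\|y\|_\infty,\ s\,\frac{1-\tau}{1-b}\big),&\tau>b.
\end{cases}
\]
This map is continuous. It carries $(sa^{d-1})'\,ds$ times the uniform law to a multiple of Lebesgue measure on the half-space. It obeys the required derivative bounds, since $b\ge1/d$ and $s/(1-b)=s+\frac1{d-1}$ for $s\le1$.

Follow $\Psi_0$ by $H_d$, which preserves the half-space. Then double the polar angle in the last two coordinates. Under $g$, the resulting law is Gaussian outside the unit ball and uniform inside it. These two densities are within a factor of $2$ on the ball, so the increasing radial map between them is $O(1)$-Lipschitz. Composing with it gives $\Psi$.
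\end{proof}

\smallpar{Step 1: Sheets}
For $a<b$ and $\theta\in[0,1]$, let $q^\theta$ be the Gaussian density proportional to $q_a^{1-\theta}q_b^\theta$. The normalizing integral is at least $\omega_Q(a,b)$, so
\begin{equation}\label{eq:dom}
q^\theta\le BQ/\omega_Q(a,b).
\end{equation}
Write $q^\theta$ as the image of $\gamma$ under $A_\theta\xi=\nu_\theta+S_\theta\xi$, with $S_\theta$ positive definite. The eigenvalues of $S_\theta$ lie in $[B^{-1/2},B^{1/2}]$. Both $\nu_\theta$ and $S_\theta$, and their first four derivatives in $\theta$, are $\lesssim1$.

Let $r_0=\sqrt d$, and let $n_0$ be a large integer. For $1\le j\le n_0$, let $\sigma_j(r)$ be a smooth step between the values $(j-1)/n_0$ and $j/n_0$ that is constant on each side of $[r_0,r_0+1]$. Take it increasing for odd $j$ and decreasing for even $j$. The maps
\[
D(\xi)=A_{\sigma_j(|\xi|)}\xi
\]
are the \emph{bridge sheets} of the pair $(a,b)$. The \emph{main sheets} of $a$ and $b$ are $A_0$ and $A_1$; they do not depend on the pair. In the chain from $A_0$ through the bridge sheets to $A_1$, consecutive sheets agree on the sphere of radius $r_0$ or $r_0+1$.

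Fix a bridge sheet $D$, and let $\theta$ be the outer value of $\sigma_j$. For $t\in[0,1]$, the map $D^t(\xi)=A_{t\sigma_j(|\xi|)}\xi$ differs from $A_{t\theta}$ only on $|\xi|\le r_0+1$, and by $\lesssim1/n_0$ in $C^1$. It is therefore a diffeomorphism, and the image of $\gamma$ under it has density $\rho^t\le2q^{t\theta}$. By the continuity equation,
\[
\rho^1-q_a=\dv J_D,\qquad J_D=-\int_0^1\rho^t\cdot(\partial_tD^t)\circ(D^t)^{-1}\,dt .
\]

Take $R_0$ large, so that $-\partial_r\log(r^{d-1}Q)\asymp r$ along every ray for $r\ge R_0$. Then take $R$ large. By~\eqref{eq:dom} and the derivative bounds, $J_D$ and its first two derivatives are at most $R^CQ/\omega_Q(a,b)$ on $|z|\le2R$.

Give each bridge sheet of $(a,b)$ the weight $\eta\,\omega_Q(a,b)$, where $\eta$ is small, and say that $a$ \emph{owns} it. Give the main sheet of $a$, which $a$ also owns, what remains of $v_a$. This is at least $v_a/2$. Let $\rho$ be the weighted mixture of the images of $\gamma$ under all sheets. Then
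\begin{equation}\label{eq:flux}
\rho=Q+\dv J,\qquad |J|+|\nabla J|+|\nabla^2J|\le\eta R^CQ\qquad\text{on }|z|\le2R .
\end{equation}

We now make all sheets agree far away. Let $R_1$ be large, and let $\chi$ rise smoothly from $0$ to $1$ as $|\xi|/R_1$ goes from $1$ to $2$. On $|\xi|\ge R_1$, a sheet has the form $\nu+S\xi$. Replace it there by $(1-\chi)(\nu+S\xi)+\chi B\xi$. With $\hat\xi=\xi/|\xi|$, the new derivative is
\[
S'+c\,(BI-S)\hat\xi\hat\xi^{\top}+O(|\nu|/R_1),\qquad S'=(1-\chi)S+\chi BI,\quad 0\le c\le C.
\]
The matrix $(S')^{-1}(BI-S)$ is positive semidefinite, so the Sherman--Morrison formula bounds the inverse of this derivative by $B^C$. The new sheet is a proper local diffeomorphism of $\R^d$, and hence a diffeomorphism. It and its inverse have first and second derivatives at most $B^C$, with $C$ independent of $R$ and $R_1$.

We keep the name $\rho$ for the modified mixture. It is unchanged on $|z|\le2R$, so~\eqref{eq:flux} still holds. It equals $\mathcal N(0,B^2I)$ on $|z|\ge2BR_1$. It satisfies $|\nabla\log\rho|\le B^C(1+|z|)$ everywhere, and $\rho\le e^{-|z|^{3/2}}$ on $|z|\ge R$.

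\smallpar{Step 2: Exact Correction}
We show that a map with Lipschitz constant $\lesssim1$ carries $\rho$ to $Q$. Let $\chi_1$ be a smooth cutoff that equals $1$ on $|z|\le R$ and $0$ on $|z|\ge2R$. The density $\rho_1=\rho-\dv(\chi_1J)$ equals $Q$ on $|z|\le R$. Its excess on the ray in direction $\vartheta$ is
\[
e(\vartheta)=\int_R^\infty(\rho_1-Q)(r\vartheta)\,r^{d-1}dr .
\]
This function has mean zero on the sphere, and its Lipschitz norm is at most $e^{-R}$.

Let $b$ be a smooth bump of integral one supported in $[R_0,R_0+1]$, and put $\varphi(r\vartheta)=e(\vartheta)b(r)r^{1-d}$. Let $\varphi_j$ be the integral of $\varphi$ over its first $j$ coordinates, so that $\varphi_0=\varphi$ and $\varphi_d=0$. Define
\[
J'_j(z)=\prod_{i<j}b(z_i)\int_{-\infty}^{z_j}\big(\varphi_{j-1}(t,z_{>j})-b(t)\varphi_j(z_{>j})\big)\,dt .
\]
The divergence of $J'$ telescopes to $\varphi$. The field $J'$ is supported in $[-2R_0,2R_0]^d$, and both $J'$ and $\varphi$ have Lipschitz norm at most $R_0^{O(d)}e^{-R}$. On this cube $Q\ge e^{-R_0^C}$, so these norms are at most $e^{-R/2}Q$ there.

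Put $\tilde J=\chi_1J+J'$. By~\eqref{eq:flux}, for $t\in[0,1]$ the density $\rho-t\dv\tilde J$ is within a factor of $2$ of $Q$ on $|z|\le2R$, and its gradient there is at most $R^CQ$. The velocity field $\tilde J/(\rho-t\dv\tilde J)$ is therefore compactly supported and, for small $\eta$, $1$-Lipschitz. It solves the continuity equation for this path of densities. Its time-one flow is $O(1)$-Lipschitz and carries $\rho$ to $\rho_2=\rho_1-\varphi$.

The density $\rho_2$ equals $Q$ on $|z|\le R_0$ and has the same mass as $Q$ on every ray. For a density $p$, write $\ell_p(r,\vartheta)=-\log\int_r^\infty p(t\vartheta)t^{d-1}dt$. Define $T(r,\vartheta)$ by $\ell_Q(T,\vartheta)=\ell_{\rho_2}(r,\vartheta)$. The map $r\vartheta\mapsto T\vartheta$ carries $\rho_2$ to $Q$ and is the identity for $r\le R_0$.

Both densities have log-gradient $\lesssim1+|z|$, and both decay at a Gaussian rate beyond a radius $\lesssim1$. So for $r\ge R_0$, both functions $\ell$ satisfy
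\[
B^{-C}r^2-B^C\le\ell\le B^Cr^2,\qquad\partial_r\ell\lesssim r,\qquad|\nabla_\vartheta\ell|\lesssim r^2 .
\]
Moreover $\partial_r\ell_Q\gtrsim r$ by the choice of $R_0$. It follows that $T\asymp r$. Implicit differentiation gives $\partial_rT\lesssim1$ and $|\nabla_\vartheta T|\lesssim r$. Hence the radial map has Lipschitz constant $\lesssim1$.

It remains to construct $G$ with image $\rho$ in place of $Q$.

\smallpar{Step 3: A Graph of Slices}
For each sheet take a copy of $[0,2R_1]$, with density $g$ times the weight of the sheet. Glue consecutive sheets of each chain at the radius where they agree. Glue all right endpoints together, and attach there one ray $[2R_1,\infty)$ with density $g$. The result is a metric graph with a probability measure. The formula $(s,y)\mapsto D(\Psi(s,y))$, where $D$ is the relevant sheet, is consistent at the glued points. It carries the product of this measure and the uniform law on $\Y$ to $\rho$.

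Subdivide the segments into edges of length $\asymp1$ on which $g$ varies by a factor of at most $4$, with all glued points as vertices. Subdivide the ray each time its remaining mass drops by a factor of $3$, until the remainder is lighter than every other edge. The finite edges on the ray have the same two properties. In total there are $N\lesssim1$ edges, one of which is infinite.

Call the point $r_0$ on the main sheet of $a$ the \emph{hub} of $a$. The density $g$ is unimodal up to a factor of $2$, and $g\asymp1$ on $[\sqrt{d-1},r_0+1]$. This gives two facts.
\begin{enumerate}
\item[(A)] The hubs of $a$ and $b$ are joined by a path whose edges have mass $\gtrsim\omega_Q(a,b)$.
\item[(B)] An edge of mass $m$ is joined to the hub of its owner by a path whose edges have mass $\gtrsim m$. An edge of the ray is so joined to every hub.
\end{enumerate}
If we let $a$ own a fraction $v_a$ of each edge of the ray, then $a$ owns total mass exactly $v_a$.

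\smallpar{Step 4: A Tour of the Graph}
Start at a hub, and repeatedly add the heaviest unused edge that touches the subgraph built so far. This lists the edges as $e_1,\dots,e_N$, with masses $m_1,\dots,m_N$, and the infinite edge comes last. Number the components of $Q$ in the order in which their hubs are reached. Put $\eps_{k'}=0$ and
\[
I(t)=\min_{1\le c\le k'}\big(\eps_c+|t-t_c|\big).
\]
Suppose $c$ hubs have been reached just before $e_l$ is added. Every path that starts in the current subgraph and uses an edge outside it contains an edge of mass at most $m_l$. By (A), $\eps_c\lesssim m_l$. By (B), if exactly one of an edge and its owner's hub lies in the subgraph, then that edge has mass $\lesssim m_l$. Hence
\begin{equation}\label{eq:prim}
I(m_1+\dots+m_{l-1})\lesssim m_l .
\end{equation}

For $l<N$, put $b_l=\min\{m_l,m_{l+1}\}$. Let $e_p,\dots,e_l$ be the longest run ending at $e_l$ whose masses are all at least $b_l$. This run is connected, and $e_{l+1}$ touches it. This is clear if $p=1$. If $p>1$, no edge of mass at least $b_l$ was available when $e_{p-1}$ was chosen. So $e_p,\dots,e_{l+1}$ all grow from the single new vertex of $e_{p-1}$.

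The tour crosses $e_1,\dots,e_N$ in order; call these the \emph{main crossings}. Between $e_l$ and $e_{l+1}$ it makes a \emph{transfer} along a simple path in the run, spending time $b_l/(2N)$ on each edge. Transfers use at most half of the mass of any edge. The main crossing of $e_l$ lasts for what remains of $m_l$. Every crossing moves at a speed inversely proportional to $g$. The tour thus takes total time $1$, and its position at a uniform time has exactly the law on the graph. On finite edges its speed is $\lesssim1/m_l$ during the $l$-th main crossing and $\lesssim1/b_l$ during the $l$-th transfer.

The $l$-th main crossing starts at time $m_1+\dots+m_{l-1}$, less the time that later transfers spend on $e_1,\dots,e_{l-1}$. If transfer $j\ge l$ uses one of these edges, then its run contains $e_l$, so $b_j\le m_l$. The shift is therefore at most $Nm_l$. Since $I$ is $1$-Lipschitz, \eqref{eq:prim} gives $I(t)\lesssim m_l$ during this crossing and the transfers next to it. In particular $I(t)\lesssim b_l$ during the $l$-th transfer. So the speed is $\lesssim1/I(t)$ until the infinite edge is reached.

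Up to that time, $s\lesssim1$ and $W(t)\lesssim1$, and hence $1/(1-t)\lesssim W'(t)$. On the infinite edge, the position $s$ satisfies $\int_s^\infty g=1-t$. There $s\asymp W(t)$, and the speed is $1/g(s)\asymp W'(t)$.

Let $G(t,y)=D(\Psi(s,y))$, where $(D,s)$ is the position of the tour at time $t$. By Lemma~\ref{lem:slice} and the speed bounds, $G$ satisfies both estimates of Lemma~\ref{lem:sweep} and has image $\rho$. Composing it with the map of Step 2 completes the proof. \qed

\end{document}
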